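# Inference on heavy tails under ρ-mixing: a necessary and sufficient rate, and the loss beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the maximal correlation $\rho(l)$ of a stationary heavy-tailed sequence must decay for the statistics of extremes to work at all intermediate levels. Consider the class of sequences with $\rho(l)\le r(l)$, where $r$ is non-increasing, $\lim r<1$ and $\ln r(l)=o(\ln l)$. The condition $\sum r(l)/l<\infty$ is necessary and sufficient for each of the following to hold throughout the class: consistency of Hill's estimator for all intermediate sequences, anticlustering, and non-vanishing of the extremal index. If the series diverges, Hill's estimator can converge to any prescribed positive value below the true one.

In the divergent case we also find the largest possible loss of effective sample size for the sample maximum, up to a factor $1\pm\varepsilon$ in the exponent. It is $\exp\big(\pi^{-1}\sum_{l\le n}r(l)/l\big)$ if $r\to0$. Otherwise it is $n^{\delta}$, where $\Gamma^2(\frac{1+\delta}2)/\Gamma(\delta)=\lim r$.

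*AMS Subject Classification:* primary 62G32, secondary 60G70, 60G10.

*Key words and phrases:* tail index, quantile, maximal correlation, extremal index, renewal set.

## 1 Introduction

Estimates of a tail rest on the few largest observations. If the data are dependent, these may all belong to one episode, and then they describe the episode rather than the distribution. This paper asks how much dependence it takes for that to happen.

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of copies of a random variable $X$ with a heavy tail:
$$G(x)\equiv\mathbb P(X>x)=L(x)x^{-1/a},\qquad a>0,\quad L\text{ slowly varying}.\tag{1}$$
Let $M_n=X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics of $X_1,\dots,X_n$. Given a threshold $x_n$, put
$$p=G(x_n),\qquad \mathbb I_i=\mathbb I\{X_i>x_n\},\qquad Y_i=\mathbb I_i\ln(X_i/x_n),\qquad N_n=\sum\nolimits_{i\le n}\mathbb I_i .$$
The ratio estimator of Goldie and Smith [7] and Hill's estimator are
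$$a_n=N_n^{-1}\sum\nolimits_{i\le n}Y_i,\qquad a_n^H=k^{-1}\sum\nolimits_{j\le k}\ln(X_{(j)}/X_{(k+1)}),$$
with $a_n=0$ if $N_n=0$. For the ratio estimator we write $k=np$. We call $k=k_n$ *intermediate* if $k\to\infty$ and $k/n\to0$. Limits are as $n\to\infty$ unless stated otherwise.

For independent data, Hill's estimator is consistent for every intermediate $k$ (Mason [16]). The dependent case was developed by Hsing [9], Rootzén, Leadbetter and de Haan [20], Drees [5] and others; see [13]. Those results typically combine a mixing rate, tied to $k$, with a separate assumption limiting the size of clusters. A standard assumption of this kind is Smith's [23] *anticlustering condition*:
$$\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{j=m}^{m_n}\mathbb P(X_j>x_n\mid X_0>x_n)=0.\tag{2}$$
We require (2) for all $m_n=o(1/p)$. Kulik, Soulier and Wintenberger [14] derive conditions of this type from a geometric drift condition for Markov chains. They also show by example that the usual limit theory can fail without it.

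Novak [18] took another route. He proved that the ratio estimator is consistent for every intermediate $k$ under the very slow rate
$$\sum\nolimits_{l\ge1}\rho(l)/l<\infty,\tag{3}$$
where $\rho(l)$ is the maximal correlation between $\sigma\{X_i:i\le0\}$ and $\sigma\{X_i:i\ge l\}$. For asymptotic normality he also assumed $\varphi$-mixing and convergence of variances.

Condition (3) comes from Ibragimov's central limit theorem [10], for which Bradley [3] showed it to be essentially sharp. Bradley's examples concern partial sums with finite variance. They do not tell us whether (3) matters for extremes, or what happens to extremes when it fails.

We answer both questions. Section 2 shows that (3) is the exact condition for inference at all intermediate levels. Section 3 gives a lower bound on the sample maximum with the best possible exponent, and locates the quantiles that admit a distribution-free upper confidence bound. The main new results are Theorems 3 and 6, for which we know of no earlier version. The extremal sequences are constructed in Section 4, and the proofs are in Section 5.

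## 2 Tail index estimation

A *rate* is a non-increasing function $r:\mathbb N\to[0,1]$ with $r(\infty)<1$. It is *regular* if $r>0$ and $\ln r(l)=o(\ln l)$. Every positive slowly varying rate is regular. Let $\mathcal M(r)$ be the class of stationary sequences that satisfy (1) for some $a$ and have $\rho(l)\le r(l)$ for all $l$. Put
$$R(n)=\sum\nolimits_{l\le n}r(l)/l .$$

Denote $a^*=\mathbb E\{Y_0\mid X_0>x_n\}$ and $Y_i^*=Y_i-a^*\mathbb I_i$. By (1), $a^*\to a$ and $\mathbb EY_0^s\sim a^s\Gamma(s+1)p$ for $s>0$. Some statements need the existence of the limits
$$\chi_j(s,t)=\lim_{x\to\infty}\mathbb P(X_0>sx,\,X_j>tx)/G(x)\qquad(j\ge1,\ s,t>0).\tag{4}$$
These exist for every jointly regularly varying sequence with a non-negligible right tail. Write $\chi_j=\chi_j(1,1)$. The *extremal index is zero* if $\mathbb P(M_n>x_n)\to0$ whenever $nG(x_n)$ is bounded.

**Theorem 1.** *For a regular rate $r$, the following are equivalent.*

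*(i) $R(\infty)<\infty$.*

*(ii) Hill's estimator is consistent for every member of $\mathcal M(r)$ and every intermediate $k$.*

*(iii) The same is true of the ratio estimator.*

*(iv) $\sqrt k\,(a_n-a^*)$ has a normal limit for every member of $\mathcal M(r)$ satisfying (4) and every intermediate $k$.*

*(v) Every member of $\mathcal M(r)$ satisfies (2) for every intermediate $k$.*

*(vi) No member of $\mathcal M(r)$ has extremal index zero.*

The remaining results are quantitative forms of this theorem. The first does not even require $\rho(l)\to0$.

**Theorem 2.** *Let $r$ be a rate and $(X_i)\in\mathcal M(r)$. If $k$ is intermediate and $ke^{-(1+\varepsilon)R(n)}\to\infty$ for some $\varepsilon>0$, then $a_n$ and $a_n^H$ are consistent.*

To state the converse, define for $0\le\delta\le1$
$$B(\delta)=\int_0^1\big(t(1-t)\big)^{(\delta-1)/2}dt,\qquad \Psi(\delta)=\delta B(\delta)=\frac{\Gamma^2\big(\frac{1+\delta}2\big)}{\Gamma(\delta)} .$$
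The function $B$ decreases from $\pi$ to $1$. The function $\Psi$ increases strictly from $0$ to $1$, because $\Gamma'/\Gamma$ is strictly increasing. Let $\delta_*$ solve $\Psi(\delta_*)=r(\infty)$, and put
$$D(n)=R(n)/B(\delta_*).$$
Thus $D(n)=R(n)/\pi$ if $r(\infty)=0$, and $D(n)\sim\delta_*\ln n$ otherwise.

**Theorem 3.** *Let $r$ be a regular rate with $R(\infty)=\infty$, and let $0<b<a$, $0<\varepsilon<1$. There is a max-stable sequence in $\mathcal M(r)$, with $\mathbb P(X\le x)=\exp(-x^{-1/a})$, that has the following properties.*

*(a) The limits (4) exist and $\sum\chi_j=\infty$.*

*(b) For some $C$ and all $n\ge1$, $x>0$,*
$$\mathbb P(M_n>x)\le Cnx^{-1/a}e^{-(1-\varepsilon)(1-b/a)D(n)} .$$

*(c) Let $k\to\infty$ and $k\le e^{(1-\varepsilon)D(n)}$. For each $n$ there are independent standard exponential variables, with partial sums $W_j$, such that*
$$\max_{j\le k}\Big|\ln\frac{X_{(j)}}{X_{(k+1)}}-b\ln\frac{W_{k+1}}{W_j}\Big|\xrightarrow[p]{}0 .$$
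*In particular, $a_n^H\xrightarrow[p]{}b$.*

The variables $b\ln(W_{k+1}/W_j)$ have exactly the joint law of the log-ratios in an independent Pareto sample with tail index $1/b$. So the Hill plot has a stable stretch at the wrong height, and the error understates the risk.

**Remark 1.** Theorems 2 and 3 place the critical value of $\ln k$ between $R(n)/B(\delta_*)$ and $R(n)$. These bounds differ by a factor of at most $\pi$. We have not determined this constant. The corresponding constant for the sample maximum is found exactly in Section 3.

**Theorem 4.** *Assume (1) and (3), and let $k$ be intermediate.*

*(a) Condition (2) holds.*

*(b) If the limits (4) exist, then $\sum\chi_j<\infty$, the vector $k^{-1/2}\big(N_n-k,\sum_{i\le n}Y_i^*\big)$ has a centred normal limit, and*
$$\sqrt k\,(a_n-a^*)\Longrightarrow\mathcal N\Big(0;\ a^2\big(1+2\textstyle\sum_{j\ge1}\chi_j\big)\Big).\tag{5}$$

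*(c) If, in addition, $G$ is continuously differentiable for large $x$, $xG'(x)/G(x)\to-1/a$, and $k=nG(x_n)$ is an integer, then (5) also holds for $a_n^H$.*

Thus anticlustering is automatic under (3), and the $\varphi$-mixing assumption of [18] is not needed for (5). The normal approximation itself uses classical tools; related theorems for arrays under (3) are in [19].

If $k$ grows like a power of $n$, confidence intervals need no mixing rate at all. Fix $\nu\ge2$. Compute the ratio estimator with threshold $x_n$ on each of $\nu$ consecutive subsamples of size $\lfloor n/\nu\rfloor$. As in [12], let $\bar a$ and $\hat s^2$ be the sample mean and unbiased sample variance of these estimates.

**Proposition 5.** *Assume (1) and (4), and let $k$ be intermediate. Suppose that either (3) holds, or $\rho(l)\to0$ and $k\ge n^\varepsilon$ for some $\varepsilon>0$. Then $\sqrt\nu\,(\bar a-a^*)/\hat s$ converges to Student's law with $\nu-1$ degrees of freedom.*

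## 3 Quantile estimation

An independent sample reaches the quantile $y_q=\inf\{t:G(t)\le q\}$ once $nq$ is large. The next theorem says how much longer one may have to wait with dependent data. It makes no assumption on the marginal law.

**Theorem 6.** *Let $r$ be a rate and $\varepsilon>0$. There is $c=c(r,\varepsilon)>0$ such that, for every stationary sequence with $\rho\le r$ and all $n$ and $x$,*
$$\mathbb P(M_n>x)\ge c\min\big\{1,\ nG(x)e^{-(1+\varepsilon)D(n)}\big\}.\tag{6}$$
*Moreover, $\mathbb P(M_n>x)\to1$ as $nG(x)e^{-(1+\varepsilon)D(n)}\to\infty$, uniformly over such sequences.*

If $r$ is regular and $R(\infty)=\infty$, Theorem 3(b) with small $b$ shows that $1+\varepsilon$ cannot be replaced by any number below $1$. In this sense the worst-case effective sample size is $ne^{-D(n)}$. The result is a counterpart, for hitting probabilities, of the Helson–Szegő problem [8] on the angle between past and future.

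**Corollary 7.** *Let $r$ be a regular rate with $R(\infty)=\infty$, and let $0<\varepsilon<1$, $q=q_n\in(0,1)$.*

*(a) If $nq\ge e^{(1+\varepsilon)D(n)}$, then $\inf_{\mathcal M(r)}\mathbb P(M_n\ge y_q)\to1$.*

*(b) If $nq\le e^{(1-\varepsilon)D(n)}$, then $\inf_{\mathcal M(r)}\mathbb P(T_n\ge y_q)\to0$ for every sequence of real-valued statistics $T_n$.*

In case (b), a uniformly valid bound requires quantitative assumptions on the shape of the tail.

## 4 Examples

**Example 1.** Let $r(l)=\min\{1,c/\ln(l+1)\}$. Then $e^{D(n)}$ is of order $(\ln n)^{c/\pi}$. Hill's estimator can fail for $k\le(\ln n)^{c/\pi-\varepsilon}$, and it is consistent for intermediate $k\ge(\ln n)^{c+\varepsilon}$.

If instead $r\equiv1/2$, then $\delta_*\approx0.21$, and the worst-case effective sample size is about $n^{0.79}$.

**Example 2.** Take a standard Gaussian sequence with covariance $1/(4i^3)$ at lag $2^i$, $i\ge1$, and zero at all other positive lags. Transform its marginal law monotonically to a Pareto law. By the spectral criteria in [11, Chapters IV–V], $\rho(l)=O(\ln^{-2}l)$, but the sequence is not $\beta$-mixing. Hence the results of [5, 14] and the normal limit theorems of [18] do not apply. Theorem 4 applies with $\chi_j=0$.

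**Example 3.** This is the construction behind Theorem 3. It combines renewal sets, used to model long-range dependent extremes by Samorodnitsky and Wang [21], with the stable mixtures of [6].

Let $\delta(\cdot)$ be non-increasing on $[1,\infty)$, with $0<\delta(t)\le\delta_1<1$ and $\int_1^\infty\delta(t)\,dt/t=\infty$. Put
$$\bar F(t)=\exp\Big(-\int_1^{t\vee1}\delta(u)\frac{du}u\Big).$$
This is the tail of a law on $(1,\infty)$ with density $f(t)=\delta(t)\bar F(t)/t$. For $0<u\le t$,
$$\bar F(u)\le(t/u)^{\delta_1}\bar F(t),\qquad m(t)\equiv\int_0^t\bar F\le\frac{t\bar F(t)}{1-\delta_1}.\tag{7}$$

Let $\Lambda$ be the stationary renewal measure on locally finite sets $\omega\subset\mathbb R$. Under $\Lambda$, the distances $U,V$ from the origin to the nearest points on the left and right have joint density $f(u+v)$. All other gaps are independent with density $f$. The measure $\Lambda$ is infinite, $\sigma$-finite, and invariant under shifts and reflection. Each of $U,V$ has density $\bar F$.

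Fix an integer $\ell\ge2$ and call $[i\ell,i\ell+1)$ the $i$th *cell*. Let $e_i(\omega)$ be the indicator that $\omega$ meets this cell, so that $\int e_i\,d\Lambda=1$. Put $\gamma=b/a$. Let $\{(y_j,\omega_j)\}$ be a Poisson process with intensity
$$\frac{\gamma}{\Gamma(1-\gamma)}\,y^{-1-\gamma}dy\,\Lambda(d\omega),\qquad y>0 .$$
With standard exponential variables $E_i$, independent of each other and of this process, define
$$S_i=\sum\nolimits_jy_je_i(\omega_j),\qquad X_i=(S_i/E_i)^b .$$
The Laplace functional of the Poisson process gives, for finite $A\subset\mathbb Z$,
$$\mathbb P(X_i\le z_i,\ i\in A)=\exp\Big(-\int\Big(\sum\nolimits_{i\in A}z_i^{-1/b}e_i\Big)^{\gamma}d\Lambda\Big).\tag{8}$$
So $(X_i)$ is stationary and max-stable, with marginal law $\exp(-x^{-1/a})$.

## 5 Proofs

Below, $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Theorem 2.** Let $\eta_i$ be either $\mathbb I_i$ or $Y_i$. We first show that
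$$\mathbb E\Big|\frac{\sum_{i\le n}\eta_i}{n\mathbb E\eta_0}-1\Big|\to0.\tag{9}$$
Choose $\theta,\alpha\in(0,1)$ such that $(2^\theta-1)/(\alpha\ln2)\le\theta(1+\varepsilon)$, and put $s=1+\theta$.

As in [17], we use Cantor-type index sets. Let $l_j=\lceil2^{\alpha j}\rceil$ and
$$K_0=\{0\},\qquad K_{j+1}=K_j\cup(K_j+d_j+l_j),\qquad d_j=\max K_j .$$
Then $|K_j|=2^j$ and $d_j\le C2^j$. Put $Z_j=\sum_{i\in K_j}\eta_i$. We have $Z_{j+1}=Z_j+Z_j'$, where $Z_j'$ is a copy of $Z_j$ at distance $l_j$.

Let $\phi_t(x)=1-e^{-tx}$. The formula $x^s=c_s\int_0^\infty(e^{-tx}-1+tx)t^{-1-s}dt$ gives
$$(x+y)^s-x^s-y^s=c_s\int_0^\infty\phi_t(x)\phi_t(y)\,t^{-1-s}dt .$$
By the definition of $\rho$ and the concavity of $\phi_t$,
$$\mathbb E\phi_t(Z_j)\phi_t(Z_j')\le r(l_j)\,\mathbb E\phi_t^2(Z_j)+(1-r(l_j))\,\phi_t^2(\mathbb EZ_j).$$
Integrate this, using the preceding identity with $x=y$ on the right. For $w_j=\mathbb EZ_j^s-(\mathbb EZ_j)^s$ we obtain
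$$w_{j+1}\le2\big(1+(2^\theta-1)r(l_j)\big)w_j .$$

If $2^J\le n$, comparison with an integral gives $\sum_{j<J}r(l_j)\le1+R(n)/(\alpha\ln2)$. Since $\mathbb E\eta_0$ and $\mathbb E\eta_0^s$ are of order $p$,
$$\mathbb E(Z_J/\mathbb EZ_J)^s-1\le C\big(2^Jp\,e^{-(1+\varepsilon)R(n)}\big)^{-\theta}.$$
We can choose $J=J_n$ so that $2^J=o(n)$ and the right-hand side tends to zero. For $z\ge0$,
$$z^s-1-s(z-1)\ge c\min\{(z-1)^2,|z-1|\}.$$
Hence $\mathbb E|Z_J/\mathbb EZ_J-1|\to0$.

The sum of the translates of $Z_J$ by $1,\dots,n-d_J$ is at most $2^J\sum_{i\le n}\eta_i$. The ratio of the two means is $1-d_J/n$. So the left-hand side of (9) is at most $\mathbb E|Z_J/\mathbb EZ_J-1|+2d_J/n$. This proves (9), and hence the consistency of $a_n$.

For Hill's estimator choose $x_n$ with $nG(x_n)\sim k$, and apply (9) at the thresholds $x_ne^{\pm t}$, $t>0$. With probability tending to one, $X_{(k+1)}$ lies between these thresholds. Then $a_n^H$ lies between the corresponding values of $k^{-1}\sum Y_i$, which converge to $ae^{\mp t/a}$. Let $t\downarrow0$. □

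**Lemma 8.** *Under the assumptions of Theorem 3, the function $\delta(\cdot)$ in Example 3 can be chosen so that $\bar F(n)=o(e^{-(1-\varepsilon)D(n)})$ and, for all large integers $l$,*
$$\int|g_-g_+|\,d\Lambda\le r(l)\|g_-\|\,\|g_+\|.\tag{10}$$
*Here the norms are in $L^2(\Lambda)$, $g_-$ is any function of $\omega\cap(-\infty,0]$, and $g_+$ is any function of $\omega\cap[l,\infty)$.*

**Proof of Lemma 8.** Fix $\alpha\in(0,1)$ with $\alpha^2>1-\varepsilon$. If $r(\infty)=0$, put $\delta(t)=\alpha\,r(\lceil t^{1/\alpha}\rceil)/\pi$. Then
$$\int_1^n\delta(t)\,dt/t\ge\alpha^2(R(n)-1)/\pi .$$
If $r(\infty)>0$, let $\delta(t)$ be a constant $\delta\in((1-\varepsilon)\delta_*,\delta_*)$. In both cases $\bar F(n)$ is as small as required.

Put $t_0=l^\alpha$. Call a point $z\in(0,l)$ *long* if the gap of $\omega$ containing it is longer than $t_0$, and *short* otherwise. We bound the two contributions to (10) and average over $z$.

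*Long points.* Fix $z$, and measure $U,V$ from $z$. Given $U,V$, the two halves of $\omega$ are independent. Therefore
$$\int|g_-g_+|\,\mathbb I\{z\text{ long}\}\,d\Lambda=\iint_{u+v>t_0}\hat g_-(u)\hat g_+(v)f(u+v)\,du\,dv,\tag{11}$$
where $\hat g_-$ and $\hat g_+$ are the conditional means of $|g_-|$ given $U$ and of $|g_+|$ given $V$. By Jensen's inequality, $\int\hat g_\pm^2\bar F\le\|g_\pm\|^2$.

Suppose $r(\infty)=0$. For $u+v>t_0$,
$$f(u+v)\le\frac{\alpha r(l)}{\pi}\,\frac{\sqrt{\bar F(u)\bar F(v)}}{u+v}.$$
The kernel $1/(u+v)$ has norm $\pi$ on $L^2(0,\infty)$ (Hilbert's inequality). So (11) is at most $\alpha r(l)\|g_-\|\|g_+\|$.

Suppose $r(\infty)>0$, and put $w(u)=(u\vee1)^{(\delta-1)/2}$. For large $l$ and all $u>0$,
$$\int_{\{v>0:\,u+v>t_0\}}f(u+v)w(v)\,dv\le\Psi(\delta)\bar F(u)w(u).$$
Indeed, for $u\ge1$ the left-hand side is at most
$$\delta\int_0^\infty(u+v)^{-1-\delta}v^{(\delta-1)/2}dv=\Psi(\delta)u^{-(1+\delta)/2}.$$
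For $u<1$ it is at most $\bar F(t_0)$, which tends to zero. Apply the Cauchy–Schwarz inequality with the weights $w(v)/w(u)$ and $w(u)/w(v)$. It bounds (11) by $\Psi(\delta)\|g_-\|\|g_+\|$, and $\Psi(\delta)<r(\infty)$.

In both cases, (11) is at most $(1-c)r(l)\|g_-\|\|g_+\|$.

*Short points.* Let $Z(\omega)$ be the proportion of short points in $(0,l)$. The gap containing $0$ contributes at most $t_0$ to $lZ$. Every gap that begins in $(0,l)$ contributes at most its length truncated at $t_0$, which has mean $m(t_0)$. A gap longer than $l$ leaves the interval, so the conditional mean number of such gaps is at most $1/\bar F(l)$.

By Wald's identity and (7), the conditional mean of $Z$ given $\omega\cap(-\infty,0]$ is at most
$$\frac{t_0}l+\frac{m(t_0)}{l\bar F(l)}\le C(t_0/l)^{1-\delta_1}.$$
This is $o(r(l))$ because $r$ is regular. By reflection, the same bound holds given $\omega\cap[l,\infty)$. Hence
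$$\int|g_-g_+|Z\,d\Lambda\le\Big(\int g_-^2Z\,d\Lambda\int g_+^2Z\,d\Lambda\Big)^{1/2}\le o(r(l))\|g_-\|\|g_+\| .$$
Adding the average of (11) over $z$ gives (10). □

**Proof of Theorem 3.** Take the sequence of Example 3, with $\delta(\cdot)$ from Lemma 8. Choose $\ell$ so that (10) holds for all $l\ge\ell-1$.

*Mixing.* The cells with $i\le0$ and those with $i\ge l$ lie in two half-lines at distance $l\ell-1\ge l$. In the $L^2$ space of the Poisson intensity, let $H_\pm$ be the subspaces of functions of $y$ and of the restriction of $\omega$ to the respective half-line. Apply (10) for each $y$ and use the Cauchy–Schwarz inequality. This shows that the product of the projections onto $H_-$ and $H_+$ has norm at most $r(l)$.

We use the Wiener–Itô expansion [15, Chapters 12 and 18]. A centred square-integrable functional of a Poisson process is a sum $\sum_{j\ge1}I_j(g_j)$ of multiple integrals with symmetric kernels, and
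$$\mathbb EI_i(g)I_j(g')=\mathbb I\{i=j\}\,j!\langle g,g'\rangle .$$
For functionals $\Phi_\pm$ of the two restricted processes, the kernels $g_j^\pm$ lie in $H_\pm^{\otimes j}$. Thus
$$|\operatorname{Cov}(\Phi_-,\Phi_+)|\le\sum_{j\ge1}r(l)^j\,j!\,\|g_j^-\|\|g_j^+\|\le r(l)\sqrt{\operatorname{Var}\Phi_-\operatorname{Var}\Phi_+}.$$
Integrating out the independent variables $E_i$ preserves covariances between past and future and does not increase variances. Hence $(X_i)\in\mathcal M(r)$.

*(a)* By (8), the limits (4) exist and $\chi_j=(2-2^\gamma)\int e_0e_j\,d\Lambda$. From any position, the next renewal falls in a cell with probability at least $c_0=f(\ell+1)>0$. So $\Lambda$-almost every $\omega$ meets infinitely many cells with positive index, and $\sum\chi_j=\infty$.

*(b)* Put $e=\sum_{i=1}^ne_i$ and $\Delta=[\ell,(n+1)\ell)$. Then $\int e\,d\Lambda=n$, and $\Lambda(\omega\cap\Delta\ne\emptyset)=m(n\ell)\le Cn\bar F(n)$. By (8) and Hölder's inequality,
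$$\mathbb P(M_n>x)\le x^{-1/a}\int e^\gamma d\Lambda\le Cnx^{-1/a}\bar F(n)^{1-\gamma}.$$

*(c)* Put $T=\sum_{i\le n}S_i$ and $S^*=\max_{i\le n}S_i$. We claim that
$$kS^*/T\xrightarrow[p]{}0.\tag{12}$$
List the Poisson points whose sets meet $\Delta$ so that $y_1>y_2>\dots$. The sets are independent of the marks, and their law is the normalised restriction of $\Lambda$. By scaling, the law of the finite variable $\sum_jy_j/y_1$ does not depend on $n$. Also $S^*\le\sum_jy_j$ and $T\ge y_1e(\omega_1)$. So it suffices to show that $e(\omega_1)/k\to\infty$ in probability.

Choose integers $K=K_n$ with $K/k\to\infty$ and $K\bar F(n)\to0$. Fix $\eta\in(0,1)$. The first point of $\omega_1$ in $\Delta$ has a non-increasing density. With probability at least $1-\eta$, it is therefore at least $\eta n$ from the right end of $\Delta$.

By Markov's inequality for the truncated gaps, the next $K$ gaps have total length at least $\eta n$ with probability at most $Km(\eta n)/(\eta n)\to0$. With probability tending to one, at least $c_0K/2$ of their right endpoints fall in cells. These cells are distinct, because gaps exceed $1$. Since $\eta$ is arbitrary, (12) follows.

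Given $(S_i)$, the variables $X_i^{-1/b}=E_i/S_i$ are independent exponentials with rates $S_i$. Arrange them in increasing order, and multiply each spacing by the total rate of the variables not yet passed. By lack of memory, the products are independent standard exponentials. If $W_j$ are their partial sums, then on the event $kS^*<T$,
$$\frac{W_j}T\le X_{(j)}^{-1/b}\le\frac{W_j}{T-kS^*}\qquad(j\le k+1).$$
Together with (12), this gives the uniform approximation. Finally, $\sum_{j\le k}\ln(W_{k+1}/W_j)$ is distributed as a sum of $k$ independent standard exponentials. So $a_n^H\to b$ in probability. □

For the limit theorems, let $\xi_i=\xi_{i,n}$ be a centred function of $X_i$. Write $\Sigma_m=\sum_{i=1}^m\xi_i$ and $\sigma^2(m)=\mathbb E\Sigma_m^2$. The next lemma is the usual route through uniform integrability; cf. [4].

**Lemma 9.** *Let $\rho(l)\to0$ and $l_n=\lfloor\ln n\rfloor$. Let $J=J_n\to\infty$ with $J\le\ln n$ and $J\rho(l_n)\to0$, and put $m=\lfloor n/J\rfloor-l_n$. If $\sigma(n)\ge n^{1/3}\sigma(1)>0$ for large $n$, and $\Sigma_m^2/\sigma^2(m)$ is uniformly integrable, then $\Sigma_n/\sigma(n)\Rightarrow\mathcal N(0;1)$.*

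**Proof of Lemma 9.** Keep $J$ blocks of length $m$, separated by gaps of length $l_n$. The discarded terms have $L^2$ norm at most $J(l_n+1)\sigma(1)=o(\sigma(n))$. The retained sum has variance $J\sigma^2(m)(1+O(J\rho(l_n)))$. Its characteristic function differs by $O(J\rho(l_n))$ from that of a sum of $J$ independent blocks. Uniform integrability gives Lindeberg's condition for those blocks. □

**Proof of Theorem 4.** We use Shao's inequality [22, Theorem 1.1]. For $s\ge2$ and a centred stationary sequence whose maximal correlations are bounded by $\rho(l)\to0$,
$$\mathbb E|\Sigma_m|^s\le Km^{s/2}e^{K\sum_i\rho(2^i)}\|\xi_0\|_2^s+Km\,e^{K\sum_i\rho^{2/s}(2^i)}\|\xi_0\|_s^s .$$
Here $0\le i\le\log_2m$ and $K=K(s,\rho)$. Condition (3) is equivalent to $\sum\rho(2^i)<\infty$. Consequently
$$\sigma^2(m)\le Cm\sigma^2(1),\qquad \mathbb E\Sigma_m^4\le Cm^2\|\xi_0\|_\infty^4.\tag{13}$$

*(a)* Let $\eta_i\ge0$ be a square-integrable function of $X_i$. By positivity and (13),
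$$t\sum_{2t\le j<4t}\mathbb E\eta_0\eta_j\le\mathbb E\Big(\sum_{0<i\le t}\eta_i\Big)\Big(\sum_{2t<i\le5t}\eta_i\Big)\le3t^2(\mathbb E\eta_0)^2+Ct\rho(t)\mathbb E\eta_0^2 .$$
Divide by $t$ and sum over powers of two. For $2\le m\le M$ we get
$$\sum_{j=m}^M\mathbb E\eta_0\eta_j\le\varepsilon_m\mathbb E\eta_0^2+3M(\mathbb E\eta_0)^2,\qquad\varepsilon_m=C\sum_{2^i>m/4}\rho(2^i).\tag{14}$$
Since $\varepsilon_m\to0$, the choice $\eta_i=\mathbb I_i$ proves (2).

*(b), variances.* Let $\zeta_i$ be a fixed linear combination of $\mathbb I_i$ and $Y_i^*$, and let $\xi_i=\zeta_i-\mathbb E\zeta_i$. Write $Y_i=\int_0^\infty\mathbb I\{X_i>x_ne^u\}du$. By (4), Potter's bounds and dominated convergence, the limits $c_j=\lim\mathbb E\zeta_0\zeta_j/p$ exist. Applying (14) to $|\zeta_i|$ shows that $\sum|c_j|<\infty$. In particular, $\sum\chi_j<\infty$.

The function $\lambda(u,v)=\chi_j(e^u,e^v)$ satisfies $\lambda(u+t,v+t)=e^{-t/a}\lambda(u,v)$. Hence
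$$\int_0^\infty\!\!\int_0^\infty\lambda=a\int_0^\infty\lambda(u,0)\,du+a\int_0^\infty\lambda(0,v)\,dv .$$
For $\zeta_i=Y_i^*$ this gives $c_j=a^2\chi_j$ for $j\ge1$. Also $c_0=a^2$.

Put $v(m)=\sigma^2(m)/(mp)$. Split $\Sigma_m$ into halves, and separate the first $\lfloor\sqrt m\rfloor$ terms of the second half. By (13), $v(m)$ is within
$$\epsilon(m)=C\big(\rho(\lfloor\sqrt m\rfloor)+m^{-1/4}\big)$$
of a convex combination of $v(\lfloor m/2\rfloor)$ and $v(\lceil m/2\rceil)$.

Fix $M$ and iterate. For $m\ge M$, the number $v(m)$ is within $\sum_{i\ge0}\epsilon(2^iM)$ of a convex combination of $v(M),\dots,v(2M)$. This error tends to zero as $M\to\infty$. For fixed $m$, we have $v(m)\to\sum_{|j|<m}(1-|j|/m)c_{|j|}$. Therefore
$$v(m_n)\to c_0+2\sum\nolimits_{j\ge1}c_j\qquad\text{whenever }m_n\to\infty.\tag{15}$$

*(b), normality.* If the limit (15) is zero, there is nothing to prove. Otherwise we apply Lemma 9, with $J$ growing so slowly that $mp\to\infty$.

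Fix $K$, $m_0\ge2$ and $\theta>0$, and cut the sample into blocks of length $M=\lfloor\theta/p\rfloor$. Let $N$ be the number of exceedances in a block. If $N>4m_0$, at least $N^2/2$ ordered pairs of exceedances are at distance $m_0$ or more. So (14) yields
$$\mathbb E\{N^2;N>4m_0\}\le4Mp(\varepsilon_{m_0}+3\theta).$$

Discard the terms with $|\zeta_i|>K$, the blocks with $N>4m_0$, and the last incomplete block. We have $\mathbb E\zeta_0^4=O(p)$, and (13) applies to functions of blocks as well. Hence the discarded part has variance at most
$$Cmp\big(K^{-2}+K^2(\varepsilon_{m_0}+\theta)+o(1)\big).$$
The retained block sums are bounded by $4Km_0$. By (13), their centred sum has fourth moment $O((mp)^2)$.

Choosing first $K$, then $m_0$ and $\theta$, shows that $\Sigma_m^2/(mp)$ is uniformly integrable. Lemma 9 and the Cramér–Wold device give the joint limit. Since $a_n-a^*=\sum Y_i^*/N_n$ when $N_n>0$, (5) follows.

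*(c)* Let $N(t)$ be the number of exceedances of $x_ne^{t/\sqrt k}$. For fixed $t$, the difference $N(t)-N_n$ has mean $-t\sqrt k/a+o(\sqrt k)$. By (13), its variance is $O(\sqrt k)$. By monotonicity,
$$N(t)=N_n-t\sqrt k/a+o_p(\sqrt k)$$
uniformly for bounded $t$. Hence $\hat t=\sqrt k\ln(X_{(k+1)}/x_n)$ equals $a(N_n-k)/\sqrt k+o_p(1)$. It follows that
$$ka_n^H=\sum Y_i-k^{-1/2}\int_0^{\hat t}N(t)\,dt=ka^*+\sum Y_i^*+o_p(\sqrt k).\qquad\square$$

**Proof of Proposition 5.** Take $\xi_i=Y_i^*$. It suffices to verify the hypotheses of Lemma 9. Indeed, the same argument then applies to each subsample. Deleting $l_n$ terms from each subsample shows that the $\nu$ normalised sums are asymptotically independent standard normal variables. By (9), each denominator is $(1+o_p(1))k/\nu$.

Under (3) the hypotheses were verified above. In the other case we adapt Ibragimov's doubling argument [10]. Put $\mu(m)=\mathbb E\Sigma_m^4$, and fix $0<\eta<\min\{0.1,\varepsilon/6\}$.

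Split $\Sigma_m$ into halves of lengths $m',m''$, and shift the second half by a fixed large $l$. The shift changes the sum by at most $2l\|\xi_0\|_s$ in $L^s$. For fixed $m$, we have $\liminf\sigma^2(m)/\sigma^2(1)\ge m$, because $c_j=a^2\chi_j\ge0$. Take a fixed $M$ that is large compared with $l^2$. For large $n$, induction gives $\sigma^2(m)\ge M\sigma^2(1)/2$ for all $m\ge M$, and
$$\sigma^2(m)\ge(1-\eta)\big(\sigma^2(m')+\sigma^2(m'')\big)\qquad(m\ge2M).\tag{16}$$

Centred conditional expectation across the gap has norm at most $\rho(l)$ in $L^2$ and at most $2$ in $L^\infty$. By interpolation, its norm in $L^4$ is at most $\sqrt{2\rho(l)}$. Expanding the fourth power therefore gives, for $m\ge2M$,
$$\mu(m)\le(1+\eta)\big(\mu(m')+\mu(m'')\big)+C\sigma^4(m)+Cp.\tag{17}$$

Halve repeatedly until all lengths lie in $[M,2M]$. The $2^i$ pieces at depth $i$ differ in length by at most one, so their standard deviations are within a factor $2$ of each other. By (16), each has variance at most $4(2-2\eta)^{-i}\sigma^2(m)$. Iterating (16) and (17) gives
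$$\sigma^2(m)\ge cm^{1-2\eta}p,\qquad\mu(m)\le C\sigma^4(m)+Cm^{1+2\eta}p .$$
Thus $\mu(m)/\sigma^4(m)\le C+Cm^{6\eta}/(mp)$. This is bounded for the $m$ of Lemma 9, since $k\ge n^\varepsilon$. Both hypotheses follow. □

**Proof of Theorem 6.** Fix $\delta\in(\delta_*,1)$ and $\alpha\in(0,1)$ such that, with $B=B(\delta)$,
$$\frac1{\alpha B}\le\frac{1+\varepsilon}{B(\delta_*)} .$$
Choose $l_0$ with $r(l_0)<\Psi(\delta)=\delta B$. Keeping only every $l_0$th observation preserves the bound $\rho\le r$ and affects (6) only through its constant. So we may assume that
$$\rho(1)/B\le\delta-2\kappa$$
for some $\kappa=\kappa(r,\varepsilon)>0$. We may also assume that $G(x)>0$.

*Step 1: waiting times.* Let $A_i=\{X_i>x\}$ and $\tau=\min\{j\ge1:A_j\text{ occurs}\}$. Put
$$Q(t)=\mathbb P(A_0,\tau>t),\qquad h(s)=\int_0^sQ,\qquad I(s)=\int_0^\infty Q(t)t^{\delta-1}e^{-t/s}dt,$$
with $I(0)=0$. Decomposing by the last exceedance gives $h(n)=\mathbb P(M_n>x)$.

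Since $Q$ is non-increasing, its integral over each interval $[js,(j+1)s]$ is at most $h(s)$. Hence
$$\int_0^\infty Q(t)e^{-t/s}dt\le2h(s),\qquad sI'(s)\le3s^{\delta-1}h(s),\qquad I(s)\ge e^{-1}s^{\delta-1}h(s).\tag{18}$$

Let $\vartheta$ be uniform on $(0,1)$ and independent of the sequence. For an integer $l\ge0$ define
$$U=\vartheta-\max\{i\le0:A_i\text{ occurs}\},\qquad V=\min\{i>l:A_i\text{ occurs}\}-l-\vartheta,$$
with the value $\infty$ if the set is empty. Each of $U,V$ falls in $(j,j+1)$ with probability $h(j+1)-h(j)=Q(j)$. So each has density $Q$ on $(0,\infty)$.

*Step 2: a differential inequality.* For $s\ge1$ we test the correlation of $U$ and $V$ with
$$g(u)=u^{(\delta-1)/2}e^{-u/s},\qquad g(\infty)=0 .$$
The reason for this choice is the identity $(g*g)(t)=Bt^\delta e^{-t/s}$.

We have $\mathbb Eg^2(U)=\mathbb Eg^2(V)\le I(s)$. Changing $\vartheta$ moves $U$ by less than $1$. Thus (18) gives $\mathbb E\{e^{-U/s}\mid\vartheta\}\le6h(s)$, and by the Cauchy–Schwarz inequality
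$$\mathbb E\big(\mathbb E\{g(U)\mid\vartheta\}\big)^2\le6h(s)I(s).$$
The same holds for $V$. Applying the definition of $\rho$ conditionally on $\vartheta$, we obtain
$$\mathbb Eg(U)g(V)\le\big(\rho(l+1)+6h(s)\big)I(s).\tag{19}$$

For a lower bound, keep only the event that none of $A_1,\dots,A_l$ occurs. The two exceedances are then consecutive, say at $-j$ and $t-j$ with $0\le j<t-l$. In that case $U=j+\vartheta$ and $V=t-l-U$. Summing over $j$ and integrating over $\vartheta$ produces $(g*g)(t-l)$. Therefore
$$\mathbb Eg(U)g(V)\ge B\,\mathbb E\big\{(\tau-l)_+^\delta e^{-\tau/s};\,A_0,\tau<\infty\big\}.$$
Now $(\tau-l)_+^\delta\ge\tau^\delta-(\tau\wedge l)^\delta$. Integration by parts gives
$$\mathbb E\{\tau^\delta e^{-\tau/s};A_0,\tau<\infty\}=\int_0^\infty Q(t)\big(t^\delta e^{-t/s}\big)'dt=\delta I(s)-sI'(s),$$
$$\mathbb E\{(\tau\wedge l)^\delta;A_0\}=\delta\int_0^lQ(t)t^{\delta-1}dt\le3I(l).$$
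Combine these with (19) and use $B\ge1$. For all $s\ge1$ and all integers $l\ge0$,
$$sI'(s)\ge\Big(\delta-\frac{\rho(l+1)}B-6h(s)\Big)I(s)-3I(l).\tag{20}$$

*Step 3: integration.* If $h(n)>\kappa/6$, then (6) holds. Otherwise, (20) with $l=0$ gives $sI'(s)\ge\kappa I(s)$ on $[1,n]$. Together with (18), this shows that for $1\le l\le s\le n$,
$$I(l)\le(l/s)^\kappa I(s),\qquad\frac\kappa3s^{1-\delta}I(s)\le h(s)\le e\,s^{1-\delta}I(s).\tag{21}$$
Since $I$ increases, $h(s)\le C(s/n)^{1-\delta}$. So $\int_1^nh(s)\,ds/s\le C$.

Now use (20) with $l=\lfloor s^\alpha\rfloor$, divide by $sI(s)$, and integrate over $[1,n]$. By (21), the last term contributes a bounded amount. Also
$$\int_1^nr(\lfloor s^\alpha\rfloor+1)\,\frac{ds}s\le\frac{R(n)}\alpha .$$
Consequently
$$I(n)\ge c\,I(1)\,n^\delta e^{-R(n)/(\alpha B)} .$$
Since $I(1)\ge G(x)/e$, the lower bound for $h(n)$ in (21) proves (6).

*Step 4: convergence to one.* Return to the original sequence and put $z(m)=\mathbb P(M_m\le x)$. For $m\ge l_0$, consider the first and last thirds of a block of length $3m$. This gives
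$$z(3m)\le z(m)\big[1-(1-r(l_0))(1-z(m))\big].$$
Fix $j$. If $nG(x)e^{-(1+\varepsilon)D(n)}$ is large enough, then $m=\lfloor3^{-j}n\rfloor\ge l_0$, and $z(m)\le1-c$ by (6). Hence $z(n)\le[1-c(1-r(l_0))]^j$. Since $j$ is arbitrary, the proof is complete. □

**Proof of Corollary 7.** For (a), apply Theorem 6 with $\varepsilon/2$ to $x<y_q$, where $G(x)>q$. Then let $x\uparrow y_q$.

For (b) we argue as Bahadur and Savage [1] do. Note that $q\to0$. Take a sequence from Theorem 3 for which the coefficient of $D(n)$ in part (b) exceeds the present $1-\varepsilon$. If $G(x_n)=2q$, then $\mathbb P(M_n>x_n)\to0$.

Choose $t_n>0$ with $\mathbb P(T_n\ge t_n)\le1/n$, and put $X_i'=X_i+t_n\mathbb I\{X_i>x_n\}$. The new sequence belongs to $\mathcal M(r)$, and its quantile $y_q'$ exceeds $t_n$. The two samples coincide with probability tending to one. So the probability that $T_n\ge y_q'$ under the new law tends to zero. □

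**Proof of Theorem 1.** Assume (i). Theorem 2 gives (ii) and (iii), the latter being already in [18]. Theorem 4 gives (iv) and (v). Theorem 6 gives (vi), because $D(n)$ is bounded.

If (i) fails, take a sequence from Theorem 3. Part (c) contradicts (ii), and part (b) contradicts (vi). By (b), there are also thresholds with $np\to\infty$ so slowly that $\mathbb P(N_n=0)\to1$. This contradicts (iii) and (iv). Finally, (2) with $m_n\to\infty$ would imply $\sum\chi_j<\infty$ by Fatou's lemma. So part (a) contradicts (v). □
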